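\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\Om}{\Omega}
\newcommand{\ve}{\varepsilon}
\newcommand{\h}{\hfill$\square$}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf INTERSECTION RULES FOR CONVEX SETS VIA SUBLINEAR FUNCTIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} We give a short proof of the Mordukhovich--Nam intersection rule for normal cones to convex sets under the bounded extremality condition. The required decomposition of a normal is read off from any linear minorant of one explicit sublinear function. The proof uses only the algebraic Hahn--Banach theorem and works in every real topological vector space. We then deduce the intersection rule for support functions and treat the convex extremal principle in Banach spaces by the same method.}

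\section{Introduction}

Much of the calculus of {\em convex analysis} rests on splitting a normal to the intersection of two convex sets into a sum of normals to the individual sets. Sum and chain rules for subgradients follow by applying this splitting to epigraphs and graphs. The monographs \cite{r,r1,z} describe this calculus and the qualification conditions it requires.

Mordukhovich and Nam \cite{mn} approached the subject through {\em set extremality}, a geometric idea from variational analysis. Their main result \cite[Theorem~3.1]{mn} is the {\em normal cone intersection rule} under the {\em bounded extremality condition}, which assumes neither closedness of the sets nor completeness of the space. They prove it by separating two auxiliary sets in a space with one extra dimension. The same scheme is used in \cite{mnrt} for locally convex spaces and, under a core condition, in \cite{cmn} for spaces without topology. The rule can also be derived from general duality theorems, such as \cite[Theorem~2.7.1(i)]{z} and \cite[Theorem~7]{s}. The proofs of these two theorems provide the shortest earlier routes known to us.

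The goal of this paper is a more direct proof. Each earlier route passes through an intermediate existence theorem, for a separating hyperplane, a subgradient, or a sandwiched functional. No such theorem is needed if the two sets are first replaced by the {\em cones} they generate. The inequalities to be satisfied then say exactly that a linear functional lies below a certain sublinear function, and the qualification condition makes this function finite and bounded above near the origin. Our contribution is this shortening of the proof. We claim no novelty for the statements, and Remark~\ref{compare} credits the classical ideas involved.

Section~2 contains the entire proof of the intersection rule and compares it with the earlier ones. The other two sections cover the remaining theorems of \cite{mn} and are not used in that proof. Section~3 deduces the formula for support functions, and Section~4 treats extremal systems.

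Unless otherwise stated, $X$ is a real topological vector space with topological dual $X^*$; it need not be locally convex or Hausdorff. Elements of $X^*$ are bounded on bounded sets, and a linear functional that is bounded above on a neighborhood of the origin belongs to $X^*$. For a nonempty convex set $\Om$, the set $\cone\Om:=\{tx\mid t\ge0,\ x\in\Om\}$ is closed under addition and under multiplication by nonnegative numbers. A function $p\colon X\to\R$ is {\em sublinear} if $p(x+y)\le p(x)+p(y)$ and $p(tx)=tp(x)$ for all $x,y\in X$ and $t>0$. We use the {\em Hahn--Banach theorem} in the following form, which is \cite[Theorem~3.2]{ru} applied to the span of one vector:
\begin{quote}
{\em For every sublinear function $p$ on a real vector space there is a linear functional $\ell\le p$. It can be chosen to agree with $p$ at any one prescribed point.}
\end{quote}
The second sentence is needed only in Section~4.

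\section{Normal Cones to Set Intersections}

This section proves the main result. Recall that the {\em normal cone} to a convex set $\Om\subset X$ at $\ox\in\Om$ is
\[
N(\ox;\Om):=\{x^*\in X^*\mid\la x^*,x-\ox\ra\le0\ \text{ for all }x\in\Om\}.
\]
In \cite[Theorem~3.1]{mn} the set $V$ below is a bounded convex neighborhood of $\ox$. We use only its boundedness.

\begin{Theorem}{\bf(intersection rule).}\label{main}
Let $\Om_1,\Om_2\subset X$ be convex sets with $\ox\in\Om_1\cap\Om_2$, and assume that
\begin{equation}\label{qc}
0\in\inte\big(\Om_1-(\Om_2\cap V)\big)\ \text{ for some bounded set }V\subset X.
\end{equation}
Then
\[
N(\ox;\Om_1\cap\Om_2)=N(\ox;\Om_1)+N(\ox;\Om_2).
\]
\end{Theorem}
{\bf Proof.} The inclusion ``$\supset$'' is immediate from the definition. For the converse, translate $\Om_1,\Om_2,V$ so that $\ox=0$, fix $x^*\in N(0;\Om_1\cap\Om_2)$, and put $K_i:=\cone\Om_i$. Then $x^*\le0$ on $K_1\cap K_2$, because small positive multiples of any point of $K_1\cap K_2$ lie in $\Om_1\cap\Om_2$. Define
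\begin{equation}\label{p}
p(z):=\inf\big\{-\la x^*,b\ra\ \big|\ z=a-b,\ a\in K_1,\ b\in K_2\big\},\qquad z\in X.
\end{equation}
On the neighborhood $U:=\Om_1-(\Om_2\cap V)$ of the origin we have $p\le\sup_V|x^*|<\infty$, and by scaling every $z\in X$ has a representation as in \eqref{p}. If $z=a-b$ and $-z=a'-b'$ are two such representations, then $b+b'=a+a'\in K_1\cap K_2$, and so $-\la x^*,b\ra\ge\la x^*,b'\ra$. Thus $p$ is finite. It is sublinear, since representations can be added and multiplied by positive numbers.

By the Hahn--Banach theorem there is a linear functional $x_1^*\le p$. It is bounded above on $U$ and hence continuous. For $a\in\Om_1$ and $b\in\Om_2$, the representations $a=a-0$ and $-b=0-b$ give
\[
\la x_1^*,a\ra\le p(a)\le0\quad\text{and}\quad\la x_1^*,-b\ra\le p(-b)\le-\la x^*,b\ra.
\]
That is, $x_1^*\in N(0;\Om_1)$ and $x^*-x_1^*\in N(0;\Om_2)$.\h

\begin{Remark}{\bf(comparison with earlier proofs).}\label{compare}
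{\rm We keep the normalization $\ox=0$.

{\bf(i)} The proof in \cite{mn} builds two sets in $X\times\R$, checks their extremality, finds an interior point of their difference, and separates them. It then determines the sign of the scalar multiplier, excludes a vertical hyperplane, normalizes, and removes the localization by $V$. None of these steps occurs above.

{\bf(ii)} The perturbation method of Rockafellar \cite{r1} and Z\u alinescu \cite{z} leads here to the value function
\[
v(z):=\inf\{-\la x^*,b\ra\mid z=a-b,\ a\in\Om_1,\ b\in\Om_2\}.
\]
One checks that $v$ is convex, vanishes at the origin, and is bounded above near it. One then invokes the theorem that such a function has a continuous subgradient, whose proof needs either separation of the epigraph or the theory of directional derivatives followed by the Hahn--Banach theorem. Formula \eqref{p} is modeled on $v$; in fact $p(z)=\inf_{t>0}v(tz)/t$ is the directional derivative of $v$ at the origin. Writing it directly in terms of cones keeps the preliminary checks just as elementary and removes the subdifferentiability theorem.

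{\bf(iii)} Simons \cite[Theorems~4 and~7]{s}, extending K\"onig's sandwich theorem, also applies the Hahn--Banach theorem to a sublinear function defined by an infimum. This is the closest earlier argument we know. He first selects a continuous seminorm and proves a global penalty estimate for it. A second construction then combines the seminorm with the data to produce the sublinear function. Formula \eqref{p} needs neither the seminorm nor the estimate, which is also why local convexity plays no role.

{\bf(iv)} Forming a sublinear function as an infimum over a cone is the classical device for extending positive functionals, which goes back to M.~Riesz \cite{ri}. In that language, the algebraic part of our proof extends $(x,x)\mapsto\la x^*,x\ra$ from the diagonal of $X\times X$ to a functional that is nonpositive on $K_1\times K_2$.}
\end{Remark}

\begin{Remark}{\bf(on the use of the Hahn--Banach theorem).}
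{\rm The one result cited in the proof is itself a special case of Theorem~\ref{main}. Given a sublinear function $q$ on a vector space $E$, equip $X:=E\times\R$ with the seminorm $\max\{q(x),q(-x),|t|\}$. Take $\Om_1:=\{(x,t)\mid t\ge q(x)\}$ and $\Om_2:=\{0\}\times\R$. Then \eqref{qc} holds with $V:=\{(0,2)\}$. Hence the normal $(0,-1)$ to $\Om_1\cap\Om_2$ at the origin splits as $(\ell,-1)+(-\ell,0)$ with $(\ell,-1)\in N(0;\Om_1)$, which means that $\ell\le q$.}
\end{Remark}

\section{Support Functions of Set Intersections}

The {\em support function} of a nonempty set $\Om\subset X$ is $\sigma_\Om(x^*):=\sup_{x\in\Om}\la x^*,x\ra$. Its intersection rule is proved in \cite[Theorem~4.1]{mn} by a second separation argument. Here we deduce it from Theorem~\ref{main} by the standard passage from a convex set to the cone over it; see \cite{r}.

\begin{Theorem}{\bf(exact infimal convolution of support functions).}\label{support}
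Let $\Om_1,\Om_2\subset X$ be convex sets satisfying \eqref{qc}. Then
\begin{equation}\label{conv}
\sigma_{\Om_1\cap\Om_2}(x^*)=\min\big\{\sigma_{\Om_1}(x_1^*)+\sigma_{\Om_2}(x_2^*)\ \big|\ x_1^*,x_2^*\in X^*,\ x_1^*+x_2^*=x^*\big\}
\end{equation}
for all $x^*\in X^*$. In particular, \eqref{conv} holds if $0\in\inte(\Om_1-\Om_2)$ and one of the two sets is bounded.
\end{Theorem}
{\bf Proof.} By \eqref{qc} there is a point $\ox\in\Om_1\cap\Om_2$. Every sum on the right of \eqref{conv} is at least $\alpha:=\sigma_{\Om_1\cap\Om_2}(x^*)$. So we may assume that $\alpha$ is finite, and we must find a sum not exceeding it.

Put $C_i:=\cone(\Om_i\times\{1\})\subset X\times\R$, so that $(x^*,-\alpha)\in N(0;C_1\cap C_2)$. For $a\in\Om_1$, $b\in\Om_2\cap V$, and $|s|\le1$ write
\[
(a-b,0)+s(\ox,1)=\big[(a,1)+(1+s)(\ox,1)\big]-\big[(b,1)+(\ox,1)\big].
\]
By \eqref{qc} the left-hand sides fill a neighborhood of the origin in $X\times\R$. The first bracket lies in $C_1$, while the second lies in $C_2$ and in the bounded set $(V+\ox)\times\{2\}$. Theorem~\ref{main} therefore gives
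\[
(x^*,-\alpha)=(x_1^*,-\alpha_1)+(x_2^*,-\alpha_2)\quad\text{with }(x_i^*,-\alpha_i)\in N(0;C_i).
\]
Thus $\sigma_{\Om_i}(x_i^*)\le\alpha_i$ and $\alpha_1+\alpha_2=\alpha$, which proves \eqref{conv}. For the last assertion, number the sets so that $\Om_2$ is bounded and take $V:=\Om_2$.\h

\section{Extremal Systems of Convex Sets}

In this section $X$ is normed and $\B^*$ is the closed unit ball of $X^*$. Following \cite{mn}, nonempty sets $\Om_1,\Om_2\subset X$ form an {\em extremal system} if $(\Om_1+a)\cap\Om_2=\emptyset$ for vectors $a$ of arbitrarily small norm. They are {\em separated} if some nonzero $x^*\in X^*$ is nonpositive on $\Om_1-\Om_2$. For convex sets with a common point $\ox$, separation amounts to
\begin{equation}\label{ep}
N(\ox;\Om_1)\cap\big(-N(\ox;\Om_2)\big)\ne\{0\}.
\end{equation}

Since $(\Om_1+a)\cap\Om_2=\emptyset$ says that $-a\notin\Om_1-\Om_2$, extremality is the condition $0\notin\inte(\Om_1-\Om_2)$. It therefore prevents either set from meeting the interior of the other, and it follows from separation. Conversely, if the sets are convex and extremal with $\inte(\Om_1-\Om_2)\ne\emptyset$, then they are separated, by the classical separation of a point from a nonempty open convex set not containing it. These observations make up \cite[Theorem~2.2]{mn}.

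The deeper result \cite[Theorem~2.5]{mn} dispenses with interior points. A convex set $\Om$ is {\em sequentially normally compact} (SNC) at $\ox\in\Om$ if $\|x_k^*\|\to0$ whenever $x_k\in\Om$, $x_k\to\ox$, $x_k^*\in N(x_k;\Om)$, and $x_k^*\to0$ weak$^*$. As in \cite{mn}, we need {\em Ekeland's principle} \cite{e}: if $f\ge0$ is continuous on a complete metric space $(E,d)$, $\delta>0$, and $f(u_0)\le\delta^2$, then there is $u\in E$ with $d(u,u_0)\le\delta$ and $f(u)\le f(w)+\delta d(w,u)$ for all $w\in E$.

\begin{Theorem}{\bf(convex extremal principle in Banach spaces).}\label{extremal}
Let $\Om_1,\Om_2$ be closed convex subsets of a Banach space $X$ with $\ox\in\Om_1\cap\Om_2$. Consider the following properties:

{\bf(i)} The sets form an extremal system.

{\bf(ii)} For every $\ve>0$ there are $x_i\in\Om_i$ with $\|x_i-\ox\|\le\ve$ and $x_i^*\in N(x_i;\Om_i)+\ve\B^*$, $i=1,2$, such that $x_1^*+x_2^*=0$ and $\|x_1^*\|=\|x_2^*\|=1$.

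{\bf(iii)} The sets are separated, i.e., \eqref{ep} holds.

\noindent Then {\rm(iii)}$\Rightarrow${\rm(i)}$\Rightarrow${\rm(ii)}. All three properties are equivalent if one of the sets is SNC at $\ox$.
\end{Theorem}
{\bf Proof.} The implication (iii)$\Rightarrow$(i) was noted above.

Assume (i), fix $\ve>0$, and put $\delta:=\ve/(2+\ve)$. Choose $a$ with $\|a\|\le\delta^2$ and $(\Om_1+a)\cap\Om_2=\emptyset$. Apply Ekeland's principle to $(w_1,w_2)\mapsto\|w_1-w_2+a\|$ on $\Om_1\times\Om_2$ with the sum metric, starting at $(\ox,\ox)$. We get $x_i\in\Om_i$ with $\|x_i-\ox\|\le\delta\le\ve$ such that the nonzero vector $z:=x_1-x_2+a$ satisfies
\begin{equation}\label{ek}
\|z\|\le\|z+h_1-h_2\|+\delta\|h_1\|+\delta\|h_2\|
\end{equation}
for all $(h_1,h_2)\in D:=(\Om_1-x_1)\times(\Om_2-x_2)$. The right-hand side is convex and equals $\|z\|$ at the origin, so \eqref{ek} holds on all of $\cone D$.

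Let $p$ be the distance to $\cone D$ in the equivalent norm $\|h_1-h_2\|+\delta\|h_1\|+\delta\|h_2\|$ on $X\times X$. This function is continuous and sublinear, and
\[
p=0\ \text{ on }D,\qquad p(h,h)\le2\delta\|h\|\ \text{ for }h\in X,\qquad p(-z,0)\ge(1-\delta)\|z\|.
\]
The last estimate follows from \eqref{ek} and $\|z+h_1\|\ge\|h_1\|-\|z\|$. Take a linear minorant $(u_1^*,u_2^*)\in X^*\times X^*$ of $p$ that agrees with $p$ at $(-z,0)$. The three displayed properties give, in turn,
\[
u_i^*\in N(x_i;\Om_i),\qquad\|u_1^*+u_2^*\|\le2\delta,\qquad\|u_1^*\|\ge1-\delta.
\]
Put $x_1^*:=u_1^*/\|u_1^*\|$ and $x_2^*:=-x_1^*$. Then $x_2^*$ lies within $2\delta/(1-\delta)=\ve$ of the normal $u_2^*/\|u_1^*\|$, and so (ii) holds.

Now assume (ii) and, by symmetry, that $\Om_1$ is SNC at $\ox$. Taking $\ve=1/k$ gives $x_{ik}\in\Om_i$ and $u_{ik}^*\in N(x_{ik};\Om_i)$ with $x_{ik}\to\ox$, $\|u_{ik}^*\|\to1$, and $\|u_{1k}^*+u_{2k}^*\|\to0$. The function
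\[
q(x):=\limsup_{k\to\infty}\la u_{1k}^*,x\ra=\limsup_{k\to\infty}\la u_{2k}^*,-x\ra
\]
is sublinear and satisfies $|q(x)|\le\|x\|$. It is nonpositive on $\Om_1-\ox$ and on $\ox-\Om_2$, because $\la u_{ik}^*,x-\ox\ra\le\la u_{ik}^*,x_{ik}-\ox\ra\to0$ for $x\in\Om_i$. By the SNC property, $u_{1k}^*$ does not converge weak$^*$ to zero, so $q(w)>0$ for some $w\in X$. A linear minorant of $q$ that agrees with $q$ at $w$ is thus a nonzero element of $N(\ox;\Om_1)\cap(-N(\ox;\Om_2))$. This proves (iii).\h

\begin{Remark}{\bf(comparison with the original argument).}
{\rm The application of Ekeland's principle is taken from \cite{mn}. The distance function $p$ replaces the Moreau--Rockafellar sum rule and the subdifferentiation of the norm used there. The function $q$, familiar from the construction of Banach limits \cite{b}, replaces the Banach--Alaoglu theorem and the passage between subnets and sequences.}
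\end{Remark}

\end{document}
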